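\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Miss}{\mathcal{M}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Relative Eigenvalue Bounds\\ Beyond the Empirical Covariance Matrix}
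\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the empirical covariance matrix of whitened data in $\R^d$ is within $\delta$ of the identity, then the empirical eigenvalues of the original data have relative error at most $\delta$. We show that a different estimator turns the same uniform bound into a relative bound that is smaller by a factor of order $\log d$ for most eigenvalues. The uniform bound must hold in $L^{\log d}$ with $\delta$ below an absolute constant, and the whitened marginals must have fourth moments at most $\sqrt d$. Nothing is assumed about the condition number, spectral gaps, or independence of the coordinates. For $n\geq Cd$ mean-zero samples that are sub-gaussian or log-concave after whitening, all but an $e^{-t}$ fraction of the eigenvalues are estimated with relative error $O(t\sqrt{d/n}/\log d)$, with high probability and for all $t\geq1$ at once. We prove that this is minimax optimal for large $d$ and $10\leq t\leq\log d$, already for Gaussian data. In the sub-gaussian case, the bound extends to the leading eigenvalues in arbitrarily high dimension, with an effective dimension in place of $d$.
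\end{abstract}

\section{Introduction}

The eigenvalues of a covariance matrix often span many orders of magnitude, and an estimate of one of them is informative only if its error is small compared with that eigenvalue. Let $\bx_1,\ldots,\bx_n\in\R^d$ be i.i.d., let $\Sigma:=\E[\bx_1\bx_1^\top]$ have eigenvalues $\lambda_1\geq\cdots\geq\lambda_d>0$, and let $\hat\Sigma:=\frac1n\sum_j\bx_j\bx_j^\top$. For $d\leq n$, \citet{BS} used the inequality
\begin{equation}\label{eq:plugin}
\big|\lambda_i(\hat\Sigma)-\lambda_i\big|\leq\lambda_i\cdot\big\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\big\|
\end{equation}
to turn any \emph{uniform} bound $\delta$ on the last norm into a \emph{relative} bound for every eigenvalue. In the sub-gaussian case this gives a relative error of order $\sqrt{d/n}$. The empirical eigenvalues do no better: for standard Gaussian data, a constant fraction of them are off by this much.

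This paper asks how accurately the $\lambda_i$ can be recovered by any estimator. We construct estimates $\tilde\lambda_1,\ldots,\tilde\lambda_d$ such that, with high probability and for all $t\geq1$,
\begin{equation}\label{eq:goal}
\big|\tilde\lambda_i-\lambda_i\big|\leq C\cdot\lambda_i\cdot\frac{t\,\delta}{\log d}
\qquad\text{for all but fewer than $de^{-t}$ indices $i$.}
\end{equation}
Here $\delta$ is a known, sufficiently small bound on the $L^{\log d}$ norm of the deviation in Eq.~\eqref{eq:plugin}. The only other requirement is that the one-dimensional marginals of $\Sigma^{-1/2}\bx_1$ have fourth moments at most $\sqrt d$. Taking $t=\log d$ leaves no exceptions and recovers the order of Eq.~\eqref{eq:plugin}. Taking $t=5$ gains a factor of order $\log d$ on $99\%$ of the spectrum.

For mean-zero sub-gaussian or log-concave data, Eq.~\eqref{eq:goal} holds with $\delta\asymp\sqrt{d/n}$ once $n\geq Cd$. In particular, linearly many samples give vanishing relative error on all but $o(d)$ eigenvalues, uniformly over $\Sigma$. We also prove that for Gaussian data, large $d$ and $10\leq t\leq\log d$, no estimator improves on Eq.~\eqref{eq:goal} by more than a constant factor.

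Existing guarantees for correcting the empirical spectrum are mostly \emph{additive} or \emph{asymptotic}. The closest finite-sample result is that of \citet{KV}, who consider linear images of vectors with i.i.d.\ entries. For $n\asymp d$, their bound on the average error per eigenvalue is of order $\lambda_1\log\log d/\log d$. It also applies when $n\ll d$, but says nothing about eigenvalues far below $\lambda_1$. \citet{Kol} estimates smooth trace functionals and spectral measures in Gaussian models, again with additive error. The estimators of \citet{EK} and \citet{LW} invert the Marchenko--Pastur equation and are shown to be asymptotically consistent. That equation rests on concentration of quadratic forms \citep{Yas,MM}, which can fail for sub-gaussian vectors, for instance for scale mixtures of Gaussians. The relative bounds of \citet{OR} and \citet{JW} are of a different kind. The former come from approximating $\Sigma$ itself in a relative sense, and the latter depend on relative spectral gaps.

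Logarithmic gains over plug-in estimators are known in related problems. They appear for sorted discrete distributions \citep{VV,HJW} and, recently, for spectra of quantum states \citep{PSTW,BST}. In these problems the spectrum is a probability vector, and the loss weights each eigenvalue by its size. In Eq.~\eqref{eq:goal}, all eigenvalues count equally however small they are, and the distribution enters only through the uniform bound and the fourth moments.

Our estimator computes the empirical spectrum at $O(\log d)$ sample sizes, extrapolates to infinite sample size, and fits a spectrum to the result. The extrapolation is the generalized jackknife \citep{SGO,JH}, which \citet{Kol} applied to covariance spectra at fixed order. We let the order grow like $\log d$. The main point of the analysis is an exact formula for the error in the logarithmic spectrum, all of whose terms can be bounded without reference to the condition number.

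\subsection{Uniform Bounds for Isotropic Random Vectors}

We work in the following model throughout.

\begin{assumption}\label{ass:iid}
The vectors $\bx_1,\ldots,\bx_n\in\R^d$ are i.i.d., and $\Sigma:=\E[\bx_1\bx_1^\top]$ is finite and invertible.
\end{assumption}

The whitened vectors $\bz_j:=\Sigma^{-1/2}\bx_j$ are \emph{isotropic}, meaning that $\E[\bz_j\bz_j^\top]=I$. For $m\leq n$, put
\[
\hat\Sigma_m:=\frac1m\sum_{j\leq m}\bx_j\bx_j^\top,\qquad E_m:=\frac1m\sum_{j\leq m}\bz_j\bz_j^\top-I .
\]
To treat low and high dimensions together, we fix a cutoff $\rho\geq0$ and aim at the eigenvalues $\lambda_i\geq\rho$. For a random matrix or scalar $M$, write $\norm{M}_{L^q}:=(\E\norm{M}^q)^{1/q}$, where $\norm{\cdot}$ is the spectral norm. The input to our main theorem is the following.

\begin{assumption}\label{ass:unif}
The numbers $\rho\geq0$, $D>0$, $q\geq20$ and $0<\delta\leq2^{-10}$ are known and satisfy:
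\begin{enumerate}
\item[(a)] $\sum_i\lambda_i/(\lambda_i+\rho)\leq D$;
\item[(b)] $\|BE_nB^\top\|_{L^q}\leq\delta$ for every fixed $B\in\R^{d\times d}$ with $\norm{B}\leq1$ and $\norm{B}_F^2\leq D+1$;
\item[(c)] $\E\langle\bz_1,\bv\rangle^4\leq e^{-q}n\delta^2$ for every unit vector $\bv$.
\end{enumerate}
\end{assumption}

When $\rho=0$ and $D=d$, part (a) is automatic and part (b) says that $\norm{E_n}_{L^q}\leq\delta$. Part (c) makes the deviation in any one fixed direction much smaller than $\delta$.

\subsection{Setting and Preliminaries}

Given estimates $\tilde\lambda_i$, we count the eigenvalues that they miss by
\[
\Miss_\rho(\epsilon):=\#\big\{i:\ \lambda_i\geq\rho\ \text{ and }\ |\tilde\lambda_i-\lambda_i|>\epsilon\lambda_i\big\}.
\]
The sub-gaussian norm is $\norm{\bz}_{\psi_2}:=\sup_{\norm{\bv}=1}\sup_{r\geq1}r^{-1/2}\norm{\langle\bz,\bv\rangle}_{L^r}$. For functions on $\R$, we write $*$ for convolution, $\norm{f}_1:=\int|f|$, and $\Fcal f(\xi):=\int f(v)e^{-\ii\xi v}dv$. Logarithms are natural, with $\log0=-\infty$.

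The letters $C,c$ denote positive absolute constants that may change between occurrences, and $C_K$ may also depend on $K$. We have not optimized them, and they are large. A claim made with probability $1-Cd^{-c}$ is empty for bounded $d$, so in proving one we may assume that $d$ is large.

\section{Main Results}

We begin with a deterministic statement. Eq.~\eqref{eq:plugin} bounds how far a multiplicative perturbation moves the logarithm of each eigenvalue. The next proposition computes this displacement exactly, after smoothing with the kernel
\[
p_\eta(v):=\frac{\sin\eta}{2(\cosh v-\cos\eta)},\qquad 0<\eta\leq\frac\pi2 .
\]
This kernel is even and positive, has width of order $\eta$, and has integral $\pi-\eta$.

\begin{proposition}\label{prop:identity}
Let $A=\diag(e^{\ell_1},\ldots,e^{\ell_d})$, let $F$ be real symmetric with $\norm{F}<\sin\eta$, and let $e^{\ell'_1},\ldots,e^{\ell'_d}$ be the eigenvalues of $A^{1/2}(I+F)A^{1/2}$. For $u\in\R$ and $s\in[0,1]$, define the diagonal matrices $G_u:=A(A-e^{u+\ii\eta}I)^{-1}$ and $G_{u,s}:=\Re G_u+\ii s\Im G_u$. Then $\norm{G_{u,s}}\leq1/\sin\eta$, and
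\begin{equation}\label{eq:identity}
\sum_{i=1}^d\int_{\ell_i}^{\ell_i'}p_\eta(v-u)\,dv
=\sum_{i=1}^dp_\eta(\ell_i-u)\int_0^1\Re\big[F(I+G_{u,s}F)^{-1}\big]_{ii}\,ds .
\end{equation}
\end{proposition}

The proof, in Appendix~\ref{app:identity}, uses the perturbation determinant of \citet{Krein}. On the right side, each $p_\eta(\ell_i-u)$ has the same integral over $u$ wherever $\ell_i$ lies. Its coefficient is a power series in $F$ that converges at a rate independent of $A$. When $F$ is an average of $m$ centered i.i.d.\ matrices, the mean of each term of the series is a polynomial in $1/m$, and extrapolation can cancel it.

To define the estimator, we represent the spectrum of a p.s.d.\ matrix $M$ by
\[
N_M(u):=\#\big\{i:\ \log\rho<u<\log(\lambda_i(M)+\rho)\big\}.
\]
Call $H:\R\to[0,d]$ \emph{admissible} if it vanishes for $u\leq\log\rho$, is non-increasing for $u>\log\rho$, and satisfies $\int\rho e^{-u}H(u)\,du\leq D$. The function $N_\Sigma$ is admissible, since for $\rho>0$ this integral equals the sum in Assumption~\ref{ass:unif}(a). Call $H_1,H_2$ \emph{$s$-close} if $H_1(u+s)\leq H_2(u)$ and $H_2(u+s)\leq H_1(u)$ for all $u>\log\rho$. Set
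\[
J:=\lfloor q/20\rfloor,\qquad\eta:=128\delta,\qquad\tau:=D\delta e^{-J/2}.
\]
Assumption~\ref{ass:unif}(c) implies $n\delta^2\geq e^q$, so $n\geq2J$. The estimator has three steps.
\begin{enumerate}
\item \emph{Extrapolate.} For $j=0,\ldots,J$, let $n_j:=n-j\lfloor n/(2J)\rfloor\in[n/2,n]$. Compute
\[
\bar N:=\sum_{j=0}^Jw_jN_{\hat\Sigma_{n_j}},\qquad\text{where}\qquad w_j:=\prod_{l\neq j}\frac{n_j}{n_j-n_l}.
\]
\item \emph{Fit.} Among admissible functions that are $7\delta$-close to $N_{\hat\Sigma}$, choose $H$ that minimizes $\|(H-\bar N)*p_\eta\|_1$ to within an additive error $\tau$. This is a convex problem. If it is infeasible or its value is infinite, take $H:=N_{\hat\Sigma}$.
\item \emph{Read off the eigenvalues.} Output $\tilde\lambda_i:=e^{\tilde\ell_i}-\rho$, where
\begin{equation}\label{eq:quantile}
\tilde\ell_i:=\sup\{u:\ H(u)\geq i-\tfrac12\},\qquad\sup\emptyset:=\log\rho .
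\end{equation}
\end{enumerate}
The data enter only through the eigenvalues of $J+1$ leading principal submatrices of the Gram matrix $(\langle\bx_j,\bx_l\rangle)_{j,l\leq n}$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:iid} and~\ref{ass:unif}, with probability at least $1-Ce^{-cq}$, the estimator above satisfies $\Miss_\rho(C\delta)=0$ and
\[
\Miss_\rho\left(C\,\frac{t\,\delta}{q}\right)<De^{-t}\qquad\text{for all }t\geq1 .
\]
\end{theorem}

The proof has a statistical part and a deterministic part. The first shows that after smoothing at scale $\eta$, the error of $\bar N$ is exponentially small in $J$. The second trades this accuracy for a resolution $J$ times finer than $\eta$. They are proved in Appendices~\ref{app:extrap} and~\ref{app:deconv}. From here on, $\ell_i:=\log(\lambda_i+\rho)$.

\begin{proposition}\label{prop:extrap}
Under Assumptions~\ref{ass:iid} and~\ref{ass:unif}, with probability at least $1-Ce^{-J/2}$, the functions $N_\Sigma$ and $N_{\hat\Sigma}$ are $7\delta$-close and $\|(\bar N-N_\Sigma)*p_\eta\|_1\leq\tau$.
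\end{proposition}

\begin{proposition}\label{prop:deconv}
Under Assumption~\ref{ass:unif}(a), let $H$ be admissible and $14\delta$-close to $N_\Sigma$, and suppose that $\norm{(N_\Sigma-H)*p_\eta}_1\leq3\tau$. Define $\tilde\ell_i$ by Eq.~\eqref{eq:quantile}. Then $|\tilde\ell_i-\ell_i|\leq14\delta$ for all $i$. Moreover, for every $t\geq1$, fewer than $De^{-t}$ indices satisfy both $\lambda_i\geq\rho$ and $|\tilde\ell_i-\ell_i|>Ct\delta/J$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the event of Proposition~\ref{prop:extrap}, $N_\Sigma$ is feasible in Step 2 and has objective value at most $\tau$. The chosen $H$ therefore has objective value at most $2\tau$, which gives $\norm{(N_\Sigma-H)*p_\eta}_1\leq3\tau$. Both $H$ and $N_\Sigma$ are $7\delta$-close to $N_{\hat\Sigma}$, so they are $14\delta$-close to each other. Thus Proposition~\ref{prop:deconv} applies. If $\lambda_i\geq\rho$, then since $|\tilde\ell_i-\ell_i|\leq14\delta$,
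\[
|\tilde\lambda_i-\lambda_i|=(\lambda_i+\rho)\,\big|e^{\tilde\ell_i-\ell_i}-1\big|\leq3\lambda_i\,|\tilde\ell_i-\ell_i| .
\]
Both claims follow, because $J\geq q/40$.
\end{proof}

\subsection{Low-Dimensional Case $(d\leq n)$}

Taking $\rho=0$ covers the whole spectrum and gives Eq.~\eqref{eq:goal}.

\begin{theorem}[Low-Dimensional, General]\label{thm:low}
Under Assumption~\ref{ass:iid}, suppose that $\norm{E_n}_{L^{\log d}}\leq\delta\leq2^{-10}$, and that $\E\langle\bz_1,\bv\rangle^4\leq\sqrt d$ for all unit vectors $\bv$. There is an estimator, depending only on $n,d,\delta$, such that with probability at least $1-Cd^{-c}$,
\[
\Miss_0\left(C\,\frac{t\,\delta}{\log d}\right)<de^{-t}\qquad\text{for all }t\geq1 .
\]
\end{theorem}

\begin{proof}
Take $\rho=0$, $D=d$ and $q=\frac13\log d$, with $d$ large. Parts (a) and (b) of Assumption~\ref{ass:unif} are immediate. For part (c), Jensen's inequality gives $\E\norm{\bz_1}^4\geq d^2$, and so
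\[
n\delta^2\geq\frac nd\,\E\norm{E_n}_F^2=\frac{\E\norm{\bz_1}^4-d}{d}\geq d-1 .
\]
Hence $e^{-q}n\delta^2\geq d^{-1/3}(d-1)\geq\sqrt d$, and Theorem~\ref{thm:main} applies.
\end{proof}

Known uniform bounds can now be inserted directly.

\begin{theorem}[Low-Dimensional, Sub-Gaussian]\label{thm:subg}
Under Assumption~\ref{ass:iid}, suppose that $\E\bz_1=0$, $\norm{\bz_1}_{\psi_2}\leq K$ and $n\geq C_Kd$. There is an estimator, depending only on $n,d,K$, such that with probability at least $1-C_Kd^{-c}$,
\[
\Miss_0\left(C_K\,\frac{t}{\log d}\sqrt{\frac dn}\right)<de^{-t}\qquad\text{for all }t\geq1 .
\]
\end{theorem}

\begin{proof}
By \citet[Theorem 4.6.1]{V18}, for every $s\geq0$ we have $\norm{E_n}\leq C_K\max(\epsilon,\epsilon^2)$ with probability at least $1-2e^{-s^2}$, where $\epsilon=(\sqrt d+s)/\sqrt n$. Integrating this tail gives $\norm{E_n}_{L^{\log d}}\leq C_K\sqrt{d/n}$. The fourth moments are at most $16K^4$, which is below $\sqrt d$ for large $d$. Apply Theorem~\ref{thm:low}.
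\end{proof}

Thus, for fixed $K$, large $d$ and $0<\epsilon<1$, relative error $\epsilon$ on $99\%$ of the spectrum is achieved with
\[
n=O\left(d+\frac{d}{\epsilon^2\log^2d}\right)
\]
samples, whatever $\Sigma$ is. The empirical eigenvalues need order $d/\epsilon^2$ samples in the worst case.

\subsubsection{Bounds Without Sub-Gaussian Tails}

\begin{theorem}[Low-Dimensional, Log-Concave or Bounded]\label{thm:other}
Under Assumption~\ref{ass:iid}, the conclusion of Theorem~\ref{thm:low} holds in each of the following cases.
\begin{enumerate}
\item The vector $\bx_1$ is mean-zero and log-concave, and $n\geq Cd$. Here $\delta=C\sqrt{d/n}$.
\item We have $\norm{\bz_1}^2\leq R$ a.s., $\E\langle\bz_1,\bv\rangle^4\leq\sqrt d$ for all unit $\bv$, and $n\geq CR\log d$. Here $\delta=C\sqrt{R\log(d)/n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $r=\log d$. In the first case, $\norm{E_n}\leq C\sqrt{d/n}$ with probability at least $1-3e^{-c\sqrt d}$ \citep{ALPT}. Log-concave marginals satisfy $\norm{\langle\bz_1,\bv\rangle}_{L^s}\leq Cs$ for unit $\bv$ and $s\geq1$, which bounds the fourth moments. Applying the Marcinkiewicz--Zygmund inequality to each entry of $E_n$ also gives $\norm{E_n}_{L^{2r}}\leq Cd^2r^{5/2}/\sqrt n$. By Cauchy--Schwarz,
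\[
\norm{E_n}_{L^r}\leq C\sqrt{d/n}+\norm{E_n}_{L^{2r}}\big(3e^{-c\sqrt d}\big)^{1/(2r)}\leq C\sqrt{d/n}.
\]
In the second case, $\norm{E_n}\leq C\max(\epsilon,\epsilon^2)$ with probability at least $1-2de^{-cs^2}$, where $\epsilon=s\sqrt{R/n}$ \citep[Theorem 5.41]{V10}. Integration gives $\norm{E_n}_{L^r}\leq C\sqrt{R\log(d)/n}$.
\end{proof}

In the second case the error on most eigenvalues is $O(\sqrt{R/(n\log d)})$, so the logarithm moves to the denominator. This would be false without any condition on fourth moments. Indeed, let $\bx_1=10^{-i}\be_i$ with an unknown probability $\pi_i\in[\frac1{2d},\frac2d]$, where $\be_i$ is the $i$'th standard basis vector. Then $R=2d$ is a valid norm bound and $\lambda_i=100^{-i}\pi_i$. The problem becomes that of estimating a labeled multinomial vector, where an average relative error of order $\sqrt{d/n}$ is unavoidable.

\subsection{High-Dimensional Case $(d\geq n)$}

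When $d>n$, the smallest eigenvalues cannot be estimated in relative terms without restricting $\Sigma$ (Theorem~\ref{thm:lower} below). For the leading eigenvalues, the logarithmic gain persists, and the bound does not involve $d$.

\begin{theorem}[High-Dimensional, Sub-Gaussian]\label{thm:high}
Under Assumption~\ref{ass:iid}, with $d$ arbitrary, suppose that $\E\bz_1=0$ and $\norm{\bz_1}_{\psi_2}\leq K$. Let $\rho\geq0$ and $D\geq2$ satisfy $\sum_i\lambda_i/(\lambda_i+\rho)\leq D$ and $n\geq C_KD$. There is an estimator, depending only on $n,d,K,\rho,D$, such that with probability at least $1-CD^{-c}$,
\[
\Miss_\rho\left(C_K\,\frac{t}{\log D}\sqrt{\frac Dn}\right)<De^{-t}\qquad\text{for all }t\geq1 .
\]
\end{theorem}

\begin{proof}
We use \citet[Theorem 9]{KL}. It concerns a centered vector with covariance $A$, whose marginals have $\psi_2$ norm at most $K$ times their $L^2$ norm. For $s\geq1$, with probability at least $1-e^{-s}$, its empirical covariance is within $C_K\norm{A}\max(\epsilon,\epsilon^2)$ of $A$, where $\epsilon^2=(\tr A/\norm{A}+s)/n$.

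Apply this to $B\bz_1$, for which $\norm{A}\leq1$ and $\tr A\leq D+1$. Integrating the tail verifies Assumption~\ref{ass:unif}(b) with $q=\log D$ and $\delta=C_K\sqrt{D/n}$. Part (c) holds once $C_K^2\geq16K^4$. Apply Theorem~\ref{thm:main}.
\end{proof}

For example, suppose that $\sum_{i>k}\lambda_i=O(k\lambda_k)$, as for exponential or summable power-law decay. With $\rho$ a constant factor below $\lambda_k$, one can take $D\asymp k$. Then $n\geq C_Kk$ samples give relative error $O(\sqrt{k/n}/\log k)$ on $99\%$ of the top $k$ eigenvalues.

\subsection{Lower Bounds}

The next theorem applies to every estimator, including those that know the data to be Gaussian.

\begin{theorem}[Gaussian Lower Bounds]\label{thm:lower}
Let $\tilde\lambda_1,\ldots,\tilde\lambda_d$ be any estimator based on $n$ independent samples from $\mathcal N(0,\Sigma)$.
\begin{enumerate}
\item If $n\geq d\geq C$ and $10\leq t\leq\log d$, then there is $\Sigma$ with $\frac32I\preceq\Sigma\preceq\frac52I$ for which, with probability at least $1/3$,
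\[
\Miss_0\left(c\,\frac{t}{\log d}\sqrt{\frac dn}\right)\geq de^{-t}.
\]
\item If $n<d$, then for every $R>1$ there is an invertible $\Sigma$ for which, with probability at least $1/3$, at least half of the indices $i>n$ satisfy $\tilde\lambda_i/\lambda_i\notin[1/R,R]$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The first part matches Theorem~\ref{thm:subg} and the log-concave case of Theorem~\ref{thm:other}. Appending independent coordinates of very small known variance shows that it also matches Theorem~\ref{thm:high}.

These bounds determine the minimax relative error in every $\ell_r$ norm. Consider the mean-zero Gaussian or log-concave class, or the mean-zero sub-gaussian class with a fixed $K$ large enough to include the Gaussians. For large $d$, $n\geq Cd$ and $r\geq1$, the best guarantee that holds with probability $3/4$ for every $\Sigma$ is
\[
\left(\frac1d\sum_{i=1}^d\bigg|\frac{\tilde\lambda_i}{\lambda_i}-1\bigg|^r\right)^{1/r}\asymp\ \sqrt{\frac dn}\cdot\min\left(1,\frac r{\log d}\right),
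\]
with constants that may depend on $K$. The upper bound follows by integrating over $t$, and the lower bound by taking $t=\min(\max(r,10),\log d)$. The second part of Theorem~\ref{thm:lower} shows that a linear sample size is necessary. Our upper bounds do not cover the nearly square range $d\leq n<Cd$.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:identity}}\label{app:identity}

Fix $u$ and let $\zeta:=e^{u+\ii\eta}$. For real $v$, the number $e^v-\zeta$ lies in the open lower half-plane, and
\[
\frac{d}{dv}\arg(e^v-\zeta)=\Im\frac{e^v}{e^v-\zeta}=p_\eta(v-u).
\]
Thus $\Im G_u=\diag(p_\eta(\ell_i-u))$, and the left side of Eq.~\eqref{eq:identity} is $\sum_i\arg(e^{\ell_i'}-\zeta)-\sum_i\arg(e^{\ell_i}-\zeta)$. Since $|e^v-\zeta|\geq e^v\sin\eta$, we have $\norm{G_{u,s}}\leq\norm{G_u}\leq1/\sin\eta$. In particular, $\log(I+G_{u,s}F)$ is defined by its power series. Now
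\[
\frac{\det\big(A^{1/2}(I+F)A^{1/2}-\zeta I\big)}{\det(A-\zeta I)}=\det(I+G_uF),
\]
so the left side of Eq.~\eqref{eq:identity} equals $\Im\tr\log(I+G_uF)$ modulo $2\pi$. When $F$ is replaced by $\theta F$, both quantities are continuous in $\theta\in[0,1]$ and vanish at $\theta=0$. They are therefore equal. Finally, $\tr\log(I+G_{u,0}F)$ is real, and
\[
\frac d{ds}\tr\log(I+G_{u,s}F)=\ii\tr\big[(\Im G_u)\,F(I+G_{u,s}F)^{-1}\big].
\]
Integrate over $s\in[0,1]$ and take imaginary parts. \qed

\subsection{Proof of Proposition~\ref{prop:extrap}}\label{app:extrap}

The $w_j$ are the Lagrange weights for evaluating a polynomial at $0$ from its values at the points $1/n_j$. Hence
\begin{equation}\label{eq:weights}
\sum_jw_j=1,\qquad\sum_jw_jn_j^{-l}=0\quad(1\leq l\leq J).
\end{equation}
The $n_j$ are equally spaced with spacing at least $n/(4J)$, so
\begin{equation}\label{eq:weightsum}
\sum_j|w_j|\leq\sum_{j=0}^J\frac{(4J)^J}{j!\,(J-j)!}=\frac{(8J)^J}{J!}\leq22^J .
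\end{equation}
The following lemma controls the individual terms of the power series in Eq.~\eqref{eq:identity}.

\begin{lemma}\label{lem:terms}
Let $B$ be as in Assumption~\ref{ass:unif}(b), and put $F_m:=BE_mB^\top$. Fix a real unit vector $\bv$, a complex matrix $G$ with $\norm{G}\leq1/(120\delta)$, and an integer $k\geq0$ with $2k+2\leq q$. Let $Q_m:=\bv^\top F_m(GF_m)^k\bv$. For $n/2\leq m\leq n$:
\begin{enumerate}
\item $\norm{F_m}_{L^q}\leq2\delta$.
\item $\E Q_m$ is a polynomial in $1/m$ of degree at most $k$, with zero constant term.
\item $\norm{Q_m-\E Q_m}_{L^2}\leq C\delta\,2^{-q/2}\,2^{-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\by_j:=B\bz_j$, $Y_j:=\by_j\by_j^\top-BB^\top$ and $S_l:=\sum_{j\leq l}Y_j$. Since $S_l$ is a martingale, $\norm{S_l}_{L^q}\leq\norm{S_n}_{L^q}\leq n\delta$ for all $l\leq n$. This proves part 1, and shows that $Y_j$ has $q$ finite moments.

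For part 2, expand
\[
Q_m=m^{-k-1}\sum_{j_0,\ldots,j_k\leq m}\bv^\top Y_{j_0}GY_{j_1}\cdots GY_{j_k}\bv .
\]
The mean of a summand depends only on the partition of $\{0,\ldots,k\}$ given by equal indices, and it vanishes if that partition has a singleton. Any other partition has $b\leq(k+1)/2$ blocks and occurs $m(m-1)\cdots(m-b+1)$ times. So $\E Q_m$ is a linear combination of the powers $m^{-l}$ with $(k+1)/2\leq l\leq k$.

For part 3, write $\by:=\by_m$, $\Delta:=\by\by^\top/m$, $F':=F_m-\Delta$ and $Q':=\bv^\top F'(GF')^k\bv$. The matrix $F'$ does not depend on $\by$, so the Efron--Stein inequality gives
\begin{equation}\label{eq:ES}
\E|Q_m-\E Q_m|^2\leq m\,\E|Q_m-Q'|^2 .
\end{equation}
Since $n\delta^2\geq e^q$, we have $1/m\leq\delta$. As $mF'=S_{m-1}-BB^\top$, it follows that $\norm{F'}_{L^q}\leq3\delta$. We split the right side of Eq.~\eqref{eq:ES} according to the size of $\Delta$.

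\emph{The event $\norm{\Delta}\leq18\delta$.} Substitute $F_m=F'+\Delta$ in $Q_m$, and group the terms by the first and last occurrence of $\Delta$:
\[
Q_m-Q'=\sum_{a+b=k}\bv^\top(F'G)^a\Delta(GF')^b\bv
+\sum_{a+b+l=k-1}\bv^\top(F'G)^a\,\Delta G(F_mG)^l\Delta\,(GF')^b\bv ,
\]
where $a,b,l\geq0$. There are at most $(k+1)^2$ terms. On the present event, each has modulus at most
\[
\frac1m\,\big|\bv^\top(F'G)^a\by\big|\cdot\big|\by^\top(GF')^b\bv\big|\cdot\Lambda^{k-a-b},\qquad\Lambda:=\norm{G}\big(\norm{F'}+18\delta\big).
\]
Assumption~\ref{ass:unif}(c), applied to real and imaginary parts, gives $\|\alpha^\top\by\|_{L^4}^2\leq e^{-q/2}\sqrt n\,\delta\norm{\alpha}^2$ for every fixed complex vector $\alpha$. Conditionally on $F'$, the last display therefore has $L^2$ norm at most $e^{-q/2}\sqrt n\,\delta\Lambda^k/m$. Since $\norm{\Lambda}_{L^q}\leq21/120\leq1/5$, this event contributes at most $2(k+1)^4\,5^{-2k}e^{-q}\delta^2$ to Eq.~\eqref{eq:ES}.

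\emph{The event $\norm{\Delta}>18\delta$.} Let $M:=\max_{j\leq m}\norm{\by_j}^2/m$. We have $mM\leq2\max_{l\leq n}\norm{S_l}+1$, so Doob's inequality gives $\norm{M}_{L^q}\leq9\delta$. For $s\geq18\delta$, it follows that $\P(M>s)\leq1/2$. By independence of the $\by_j$,
\[
m\,\P(\norm{\Delta}>s)\leq-\log\big(1-\P(M>s)\big)\leq2\,\P(M>s).
\]
Integrating this inequality, we obtain for $0\leq l\leq q$ that
\[
m\,\E\big[\norm{\Delta}^l\one_{\norm{\Delta}>18\delta}\big]\leq2\,\E\big[M^l\one_{M>18\delta}\big]\leq2^{1-q}(18\delta)^l .
\]
Now use $|Q_m-Q'|^2\leq4\norm{G}^{2k}(\norm{F'}+\norm{\Delta})^{2k+2}$, expand the power, and recall that $F'$ and $\Delta$ are independent. This event contributes at most
\[
8\cdot2^{-q}\norm{G}^{2k}(21\delta)^{2k+2}\leq C\,5^{-2k}2^{-q}\delta^2
\]
to Eq.~\eqref{eq:ES}. Adding the two contributions proves part 3.
\end{proof}

We turn to the proposition. The assumptions and the estimator are invariant under rotations, so we may take $\Sigma=\diag(\lambda_i)$. Put $A:=\Sigma+\rho I$, $a_i:=\lambda_i/(\lambda_i+\rho)$, $B:=\diag(\sqrt{a_i})$ and $F_m:=BE_mB$. Then
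\[
\hat\Sigma_m+\rho I=A^{1/2}(I+F_m)A^{1/2}.
\]
Let $\Omega$ be the event that $\|F_{n_j}\|\leq6\delta$ for all $j$. By Lemma~\ref{lem:terms} and Markov's inequality, $\P(\Omega^c)\leq(J+1)3^{-q}$. On $\Omega$ we have $(1-6\delta)A\preceq\hat\Sigma+\rho I\preceq(1+6\delta)A$. By the min-max theorem, $|\log(\lambda_i(\hat\Sigma)+\rho)-\ell_i|\leq7\delta$ for all $i$, so $N_\Sigma$ and $N_{\hat\Sigma}$ are $7\delta$-close.

Since $\sin\eta\geq120\delta$, Proposition~\ref{prop:identity} applies on $\Omega$. Together with $\sum_jw_j=1$, it gives
\begin{equation}\label{eq:error}
\big((\bar N-N_\Sigma)*p_\eta\big)(u)=\sum_ip_\eta(\ell_i-u)\int_0^1\Re T_i(G_{u,s})\,ds,
\end{equation}
where $T_i(G):=\sum_jw_j[F_{n_j}(I+GF_{n_j})^{-1}]_{ii}$. We claim that for every fixed $G$ with $\norm{G}\leq1/(120\delta)$,
\begin{equation}\label{eq:claim}
\E\big[\one_\Omega\,|T_i(G)|\big]\leq Ca_i\,\delta e^{-J}.
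\end{equation}

To extract the factor $a_i$, let $B_i$ be $B$ with its $i$'th diagonal entry replaced by $1$. Let $P_i$ be $I$ with its $i$'th diagonal entry replaced by $\sqrt{a_i}$. Then $F_m=P_iF_m^{(i)}P_i$, where $F^{(i)}_m:=B_iE_mB_i$. Moreover, $\norm{B_i}\leq1$ and $\norm{B_i}_F^2\leq D+1$, so Lemma~\ref{lem:terms} applies to $B_i$ and $P_iGP_i$. Define
\[
Q_{k,m}:=\be_i^\top F_m^{(i)}\big(P_iGP_iF_m^{(i)}\big)^k\be_i ,\qquad\text{so that}\qquad[F_m(GF_m)^k]_{ii}=a_iQ_{k,m}.
\]
On $\Omega$ and for $m\in\{n_0,\ldots,n_J\}$, we have $\|(I+GF_m)^{-1}\|\leq2$ and
\[
\big[F_m(I+GF_m)^{-1}\big]_{ii}=a_i\sum_{k=0}^{J-1}(-1)^kQ_{k,m}+(-1)^J\,\be_i^\top F_m(I+GF_m)^{-1}(GF_m)^J\be_i .
\]
The last term has modulus at most
\[
2\norm{G}^J\norm{F_m}^{J-1}\norm{F_m\be_i}^2\leq2a_i\norm{G}^J\|F_m^{(i)}\|^{J+1},
\]
and the right side has mean at most $4a_i\delta\,60^{-J}$. For each $k<J$, Eq.~\eqref{eq:weights} and part 2 of the lemma give $\sum_jw_j\E Q_{k,n_j}=0$. Part 3 and Eq.~\eqref{eq:weightsum} then give
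\[
\E\Big|\sum_jw_jQ_{k,n_j}\Big|\leq C\,22^J\delta\,2^{-q/2}2^{-k}.
\]
Since $q\geq20J$, the left side of Eq.~\eqref{eq:claim} is at most $Ca_i\delta\,22^J(2^{-10J}+60^{-J})\leq Ca_i\delta e^{-J}$. This proves the claim.

The matrices $G_{u,s}$ are deterministic. We can therefore integrate Eq.~\eqref{eq:error} over $u$ and use Eq.~\eqref{eq:claim} to get
\[
\E\big[\one_\Omega\|(\bar N-N_\Sigma)*p_\eta\|_1\big]\leq C\delta e^{-J}\sum_ia_i\leq C\tau e^{-J/2}.
\]
Markov's inequality completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:deconv}}\label{app:deconv}

We first replace $p_\eta$ by a narrower kernel. Band-limited kernels are a standard tool for this in deconvolution; see, e.g., \citet{Ngu}.

\begin{lemma}\label{lem:kernel}
For every integer $k\geq1$ and every $\omega>0$, there is a random variable $V$ with density $\phi=p_\eta*h$ such that
\[
\norm{V}_{L^{2k}}\leq8k/\omega\qquad\text{and}\qquad\norm{h}_1\leq(1+8k+\eta\omega)\,e^{\eta\omega}.
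\]
\end{lemma}

\begin{proof}
Let $b:=\omega/(2k+2)$, and let $\phi(v)$ be proportional to $(\sin(bv)/(bv))^{2k+2}$. Then $\Fcal\phi$ is supported in $[-\omega,\omega]$, and
\[
\E|bV|^{2k}=\frac{\int y^{-2}\sin^{2k+2}y\,dy}{\int(\sin y/y)^{2k+2}\,dy}\leq\frac{\pi}{2(\sin1)^{2k+2}}\leq4^k .
\]
This gives the moment bound. It also gives $|(\Fcal\phi)'|\leq\E|V|\leq8k/\omega$.

A classical integral \citep[3.983.1]{GR} states that
\[
\Fcal p_\eta(\xi)=\frac{\pi\sinh((\pi-\eta)\xi)}{\sinh(\pi\xi)}.
\]
The function $y\coth y$ is $1$-Lipschitz, so $|(\log\Fcal p_\eta)'|\leq\eta$. Since $\Fcal p_\eta(0)\geq1$, we obtain $1/\Fcal p_\eta(\xi)\leq e^{\eta|\xi|}$. Define $h$ by $\Fcal h:=\Fcal\phi/\Fcal p_\eta$. Then $|\Fcal h|\leq e^{\eta\omega}$ and $|(\Fcal h)'|\leq(8k/\omega+\eta)e^{\eta\omega}$. The bound on $\norm{h}_1$ follows from Cauchy--Schwarz and Plancherel:
\[
\norm{h}_1^2\leq\frac\pi\omega\int(1+\omega^2v^2)|h(v)|^2dv=\frac1{2\omega}\int_{-\omega}^\omega\big(|\Fcal h|^2+\omega^2|(\Fcal h)'|^2\big)\,d\xi .\qedhere
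\]
\end{proof}

Write $N:=N_\Sigma$ and $f:=N-H$. By closeness, $H(u)\leq i-1$ for $u>\ell_i+14\delta$, and $H(u)\geq i$ for $\log\rho<u<\ell_i-14\delta$. Hence $|\tilde\ell_i-\ell_i|\leq14\delta$, which is the first claim.

Fix an integer $k\geq1$, and put $\omega:=J/(8\eta)$ and $s:=24k/\omega=24\cdot2^{10}k\delta/J$. Let $M$ be the number of indices with $\lambda_i\geq\rho$ and $|\tilde\ell_i-\ell_i|>4s$. We will show that
\begin{equation}\label{eq:count}
M\leq C_0De^{-2k}
\end{equation}
for an absolute constant $C_0\geq1$. The second claim then follows with $k=\lceil t+\log C_0\rceil$.

If $4s\geq14\delta$, then $M=0$. So assume that $4s<14\delta$, which implies $s\leq2^{-8}$ and $k\leq J/16$. Take $V$ from Lemma~\ref{lem:kernel}, and define
\[
V_0:=V\one_{|V|\leq s},\qquad g(u):=\E f(u-V_0),\qquad\mathcal I:=(\log\rho+\tfrac12,\infty).
\]
When $\rho=0$, the interval $\mathcal I$ is all of $\R$. We bound $\int_{\mathcal I}|g|$ from both sides.

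\emph{Lower bound.} For $u\in\mathcal I$, monotonicity gives
\[
N(u+s)-H(u-s)\leq g(u)\leq N(u-s)-H(u+s).
\]
Consider an index $i$ counted by $M$, and note that $\ell_i\geq\log\rho+\log2$. If $\tilde\ell_i<\ell_i-4s$, then every $u\in(\ell_i-3s,\ell_i-s)$ lies in $\mathcal I$ and satisfies
\[
H(u-s)\leq i-\tfrac12<i\leq N(u+s).
\]
If $\tilde\ell_i>\ell_i+4s$, then every $u\in(\ell_i+s,\ell_i+3s)$ lies in $\mathcal I$ and satisfies
\[
N(u-s)\leq i-1<i-\tfrac12\leq H(u+s).
\]
The first situation forces $g(u)>0$ and the second forces $g(u)<0$, so they cannot both occur at the same $u$. The intervals $[i-\frac12,i]$ are disjoint for distinct $i$, as are the intervals $[i-1,i-\frac12]$. Therefore each counted index adds at least $1/2$ to $|g|$ on an interval of length $2s$, and
\begin{equation}\label{eq:area}
sM\leq\int_{\mathcal I}|g| .
\end{equation}

\emph{Upper bound.} For $u\geq\log\rho+\frac14$, both $N(u)$ and $H(u)$ are at most $5D$. If $\rho>0$, this follows from admissibility and $1-e^{-1/4}\geq1/5$. If $\rho=0$, it follows from $d\leq D$. Using admissibility outside $\mathcal I$ and closeness on $\mathcal I$, we also have
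\[
\norm{f}_1\leq2\sqrt e\,D+\int_{\mathcal I}\big(N(u-14\delta)-N(u+14\delta)\big)du\leq2\sqrt e\,D+140\delta D\leq4D .
\]
These two facts imply that, for all $v\in\R$ and $|v_0|\leq1/8$,
\[
\int_{\mathcal I}|f(u-v)-f(u-v_0)|\,du\leq64D\,|v-v_0| .
\]
Indeed, if $|v|\leq1/4$, then $N$ and $H$ are monotone and bounded by $5D$ on the relevant range, so the integral is at most $10D|v-v_0|$. Otherwise $|v-v_0|\geq1/8$, and the integral is at most $2\norm{f}_1\leq8D$.

Since $\E f(u-V)=(f*p_\eta*h)(u)$, we conclude that
\[
\int_{\mathcal I}|g|\leq\norm{f*p_\eta}_1\norm{h}_1+64D\,\E|V-V_0| .
\]
Lemma~\ref{lem:kernel} gives $\norm{h}_1\leq2Je^{J/8}$ and $\E|V-V_0|\leq s^{1-2k}\E|V|^{2k}\leq3^{-2k}s$. Combining these with Eq.~\eqref{eq:area} and $s\geq\delta/J$ yields
\[
M\leq6J^2De^{-3J/8}+64D\,3^{-2k}.
\]
As $2k\leq J/8$, this proves Eq.~\eqref{eq:count}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

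For the first part, we construct two priors on $\Sigma$ that have separated spectra but nearly the same distribution of the data. We use Chebyshev moment matching as in \citet{WY}, and the second-moment computation for a random spike as in \citet{BR}. All $o(1)$ terms refer to $d\to\infty$ and are uniform in $n$ and $t$.

\emph{Two laws with matching moments.} Let $L:=\lceil\log d\rceil$ and $g:=t/(12L)\leq1/12$. Let $y_0,\ldots,y_L$ be the extremal points of the Chebyshev polynomial $T_L$, mapped affinely to $[g^2,1]$. Let $\beta_j$ be the Lagrange weights with $P(0)=\sum_j\beta_jP(y_j)$ for all polynomials $P$ of degree at most $L$. Their signs alternate. Taking $P$ to be the rescaled Chebyshev polynomial therefore gives
\[
\sum_j|\beta_j|=T_L\left(\frac{1+g^2}{1-g^2}\right)\leq\left(\frac{1+g}{1-g}\right)^L\leq e^{3gL}=e^{t/4}.
\]
Put $S:=\sum_j\beta_j^+=1+\sum_j\beta_j^-$, so that $S\leq e^{t/4}\leq d^{1/4}$. Let $\nu_1$ give mass $\beta_j^+/S$ to $y_j$. Let $\nu_0$ give mass $\beta_j^-/S$ to $y_j$ and mass $1/S$ to $0$. For $\iota\in\{0,1\}$, let $\mu_\iota$ be the law of $\pm\sqrt y$, where $y\sim\nu_\iota$ and the sign is uniform and independent. Then $\mu_0,\mu_1$ are supported in $[-1,1]$, their first $2L$ moments agree, and
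\begin{equation}\label{eq:masses}
\mu_1([g,1])=\frac12,\qquad\mu_0((0,1])=\frac12-\frac1{2S}.
\end{equation}

\emph{The priors.} Let $M:=\lfloor d/100\rfloor$ and $b:=\frac14\sqrt{d/n}$. Let $U\in\R^{d\times M}$ have independent columns $\bu_a$, uniform on the unit sphere. Under prior $\iota$, draw $\theta_1,\ldots,\theta_M$ independently from $\mu_\iota$, independently of $U$, and set
\[
\Sigma:=2I+b\sum_{a=1}^M\theta_a\bu_a\bu_a^\top .
\]
If this matrix is not p.s.d., we take the data to be zero. The standard bounds on the singular values and column norms of a Gaussian matrix \citep[Corollary 5.35]{V10} show that
\begin{equation}\label{eq:frame}
\tfrac12I\preceq U^\top U\preceq2I\qquad\text{with probability at least }1-Ce^{-cd}.
\end{equation}
On this event, $\frac32I\preceq\Sigma\preceq\frac52I$.

\emph{The priors cannot be distinguished.} First consider a single spike. Let $\Lambda_{\theta,\bu}$ be the likelihood ratio of $\mathcal N(0,I+b\theta\bu\bu^\top)^{\otimes n}$ with respect to $\mathcal N(0,I)^{\otimes n}$. Under the latter law, a Gaussian integral gives
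\[
\E[\Lambda_{\theta,\bu}\Lambda_{\theta',\bu'}]=\big(1-b^2\theta\theta'\langle\bu,\bu'\rangle^2\big)^{-n/2}.
\]
Write $(x)_k:=x(x+1)\cdots(x+k-1)$. Independent uniform unit vectors satisfy $\E\langle\bu,\bu'\rangle^{2k}=(1/2)_k/(d/2)_k$. Let $\Lambda_\iota$ be the average of $\Lambda_{\theta,\bu}$ over $\theta\sim\mu_\iota$ and uniform $\bu$. Expanding the binomial series,
\[
\E(\Lambda_1-\Lambda_0)^2=\sum_{k>2L}\frac{(n/2)_k\,(1/2)_k}{k!\,(d/2)_k}\,b^{2k}\left(\int\theta^k\,d(\mu_1-\mu_0)\right)^2\leq4\sum_{k>2L}\left(\frac{b^2n}{d}\right)^k\leq16^{-2L},
\]
where we used $n\geq d$. The two single-spike mixtures are thus within $d^{-2}$ in total variation.

Now pass from prior $0$ to prior $1$ by changing the law of one $\theta_a$ at a time. At step $a$, condition on all the other spikes. Except with probability $Ce^{-cd}$, the matrix $\Gamma:=I+b\sum_{l\neq a}\theta_l\bu_l\bu_l^\top$ is p.s.d. The data are then samples from the single-spike model plus independent $\mathcal N(0,\Gamma)$ noise, and adding noise cannot increase total variation. Summing over $a$, the laws of the data under the two priors are within $M(d^{-2}+Ce^{-cd})=o(1)$.

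\emph{The spectra are separated.} Since $M/S\geq cd^{3/4}$, Eq.~\eqref{eq:masses} and Chebyshev's inequality show that the following hold with probability $1-o(1)$. Under prior $1$, at least $k_1:=\frac M2-\frac M{8S}$ of the $\theta_a$ are at least $g$. Under prior $0$, at most $k_0:=\frac M2-\frac{3M}{8S}$ of them are positive. Suppose that these events and Eq.~\eqref{eq:frame} hold.

Under prior $0$, at most $k_0$ eigenvalues of $\Sigma$ exceed $2$. Under prior $1$, consider the vectors $\bv$ in the range of $U$ for which $U^\top\bv$ is supported on $\{a:\theta_a\geq g\}$. They form a subspace of dimension at least $k_1$, on which
\[
\bv^\top(\Sigma-2I)\bv\geq bg\|U^\top\bv\|^2\geq\tfrac12bg\norm{\bv}^2 .
\]
Let $\mathcal J$ be the set of integers in $(k_0,k_1]$. For every $i\in\mathcal J$, we have shown that $\lambda_i\leq2$ under prior $0$ and $\lambda_i\geq2+bg/2$ under prior $1$. For large $d$ and $t\geq10$,
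\[
|\mathcal J|\geq\frac{M}{4S}-1\geq\frac{de^{-t/4}}{500}\geq2de^{-t}.
\]

Consider the test that chooses prior $1$ when $\tilde\lambda_i\geq2+bg/4$ for at least half of the $i\in\mathcal J$. Under one of the priors, with probability at least $1/2-o(1)$, it errs and the events above hold. In that case at least $de^{-t}$ estimates are off by $bg/4$ or more. Their relative error is at least $bg/10$, which exceeds $ct\sqrt{d/n}/\log d$ for a small enough $c$. Averaging over the prior yields a fixed $\Sigma$ as claimed in the first part.

For the second part, let $\Sigma:=O\diag(I_n,sI_{d-n})O^\top$, where $O$ is a Haar orthogonal matrix and $0<s<1$. The law of the $n\times d$ data matrix is invariant under rotations from the right. Hence its conditional law given the Gram matrix does not depend on $s$. The Gram matrix is distributed as $W+sW'$, where $W$ and $W'$ are independent $n\times n$ Wishart matrices with $n$ and $d-n$ degrees of freedom. Since $W$ has a density and translation is continuous in $L^1$, the law of $W+sW'$ converges to that of $W$ in total variation as $s\to0$.

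The priors with parameters $s$ and $s^2$ therefore become indistinguishable as $s\to0$. Apply the majority test to the indices $i>n$, with threshold $s^{3/2}$. When it errs, at least half of these estimates are off by a factor of at least $s^{-1/2}$, which exceeds $R$ for small $s$. \qed

\end{document}
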